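\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetAlgorithmName{Mechanism}{mechanism}{}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Fair Division with Interdependent Values without Guessing:\\ Tight Bounds for Additive Agents}
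\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of indivisible goods, without payments, among $n$ equally entitled agents with additive interdependent values. The known fair equilibria in this model require the agents to guess each other's private signals. We determine, up to constant factors, how much envy randomized mechanisms must allow when nobody guesses.

Suppose that a lie may raise an agent's expected value by a factor of at most $1+\eps$, whatever the signals of the other, truthful, agents are. Suppose also that, with probability at least $1-\delta$, the outcome must be envy-free up to $c$ goods with respect to the true signals. For $\lambda=\eps+\delta$ below an absolute constant, the least $c$ that can be guaranteed on all instances is
\[
\Theta\!\left(\frac{\log(1+\lambda\sqrt n)}{\lambda}\right),
\]
read as $\Theta(\sqrt n)$ for $\lambda=0$. Thus a small constant slack, in incentives or in probability, reduces the envy from $\Theta(\sqrt n)$ to $\Theta(\log n)$ goods. For $\delta=0$, the lower bound holds for Bayes--Nash equilibria of arbitrary mechanisms, already with independent one-bit signals. If different signals of an agent give her different preferences over lotteries, the upper bound with $\eps=0$ can be achieved in \emph{all} equilibria, which is impossible for deterministic mechanisms. We make no claim of polynomial running time.
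\end{abstract}

\section{Introduction}

Fair division asks how to share resources among people who value them differently. When the goods are indivisible, envy cannot always be avoided. One then asks for envy-freeness up to $c$ goods (EF$c$), which is always attainable with $c=1$ \cite{LMMS,Budish}, or for a fraction of the maximin share (MMS) \cite{Budish}.

Incentives make the problem harder. Deterministic truthful mechanisms that allocate all goods cannot guarantee EF$c$ for any fixed $c$, even for two additive agents \cite{ABCM,BT}. There are two known ways around this. One can give up truthfulness and ask that all equilibria be fair \cite{ABFLLR}. Alternatively, one can randomize, and ask for truthfulness in expectation together with fairness of the realized allocation \cite{BT,BFM,MTW}.

Both approaches assume that each agent knows her own values. Birmpas, Ezra, Leonardi and Russo \cite{BELR} removed this assumption by bringing the interdependent value (IDV) model \cite{MW} to fair division. Each agent holds a private signal, all values depend on all signals, and the allocation should be fair with respect to the true signals. Their mechanisms always have a fair equilibrium, but with two limitations. In that equilibrium each agent announces the private signals of all the others, and other equilibria may be unfair. They ask whether guessing can be avoided, and whether there are meaningful settings in which all equilibria are fair. The first question is central to the model, since an agent who can name everybody's signal already knows her own values. Our goal is to find out how much fairness is attainable when the signals are private.

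\subsection{Our Contributions}

We answer both questions for additive valuations and randomized mechanisms. Call a mechanism \emph{$\eps$-truthful} if, at every signal vector, a unilateral lie raises the liar's expected value by a factor of at most $1+\eps$. Call it \emph{$(c,\delta)$-fair} if truthful reports always lead, with probability at least $1-\delta$, to an allocation that is EF$c$ for the true signals. Let $c^*(n,\eps,\delta)$ be the least $c$ such that every additive instance with $n$ agents, and any number of goods, has a mechanism with both properties. Define
\[
\Phi(n,\lambda)=\frac{\ln(1+\lambda\sqrt n)}{\lambda}\quad\text{for }\lambda>0,\qquad \Phi(n,0)=\sqrt n .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $\lambda_0>0$ such that, for all $n\ge2$ and all $\eps,\delta\ge0$ with $\eps+\delta\le\lambda_0$,
\[
c^*(n,\eps,\delta)=\Theta\bigl(\Phi(n,\eps+\delta)\bigr).
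\]
\end{theorem}

All constants in our asymptotic notation are absolute. The upper bound needs no prior and no assumption on how values depend on signals. The next example shows the force behind the theorem.

\begin{example}\label{ex:hide}
There are two agents and two disjoint sets of goods, $X$ and $Y$. Agent 1 holds a bit. If it is $0$, she values each good of $X$ at $1$, and agent 2 values each good of $Y$ at $1$. If it is $1$, both agents value each good of $X$ at $1$. All other values are $0$. When the bit is $1$, an EF$c$ allocation gives agent 1 at most $(|X|+c)/2$ goods of $X$. She can always report $0$ instead. So a truthful mechanism that is always EF$c$ gives her, in expectation, at most $(|X|+c)/2$ goods of $X$ even when the bit is $0$ and nobody else wants them.
\end{example}

Incentives can therefore hold every agent down to roughly her proportional share. With many agents, on the other hand, we show that small envy can force the average agent well \emph{above} that share. Theorem~\ref{thm:main} measures this conflict. The paper is organized as follows.

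\begin{itemize}[leftmargin=4mm]
\item In Section~\ref{sec:upper}, we prove the upper bound. Its core is a theorem that does not mention incentives. For any additive valuations, there is a lottery over allocations that are envy-free up to $O(\Phi(n,\eta))$ goods, in which every agent receives every good with probability $(1\pm\eta)/n$. We put the goods on a line in a low-discrepancy order, cut the line as a cake, and control the probabilities by a fixed-point argument.
\item In Section~\ref{sec:all}, we consider instances in which different signals of an agent give her nonzero, non-proportional valuations. We give a mechanism that always has a pure Nash equilibrium in the sense of \cite{BELR}, and in which every such equilibrium is envy-free up to $O(\Phi(n,\delta))$ goods with probability at least $1-\delta$. Under the analogous Bayesian assumption, the guarantee holds with strictly dominant bids.
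\item In Section~\ref{sec:lower}, we prove the lower bound. For $\delta=0$, it extends to all Bayes--Nash equilibria of all mechanisms, with independent one-bit signals and values that are affine in the signals. We add two short results on exactly truthful mechanisms. The best fraction of the MMS that they can always guarantee to additive agents is $1/n$. With submodular valuations, they cannot always guarantee EF$c$ for any $c$ independent of the number of goods.
\end{itemize}

\subsection{Further Related Work}

The case $\eps=\delta=0$ of our upper bound is not new in substance. It assigns the parts of a near-consensus partition at random, as in \cite{MT,CLPP}, using the $O(\sqrt n)$ bound of Manurangsi and Suksompong \cite{MS}. Truthful mechanisms with uniform marginals for indivisible goods appear in the work of Bu and Tao \cite{BT}; see also Connor et al.\ \cite{CDNS} for a model with externalities. Bu and Tao also show that uniform marginals are incompatible with EF1 for three agents. What is new here is the improvement over $\sqrt n$ for every $\lambda\gg1/\sqrt n$, and the matching lower bound against all mechanisms, including at $\lambda=0$.

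Multicolor discrepancy is known to be $\Theta(\sqrt n)$ in the worst case \cite{DS,CLS,MM}. Those lower bounds find one valuation and one bundle with a large deviation, whereas we need a large deviation for the average agent. We borrow the use of copies of goods from \cite{MM}, of complementary valuations from \cite{MS}, and of random valuations from \cite{CLS}. Connected cake cutting was applied to goods on a line by Bil\`o et al.\ \cite{Bilo}.

In auctions with interdependent values, ex post incentive compatibility is very restrictive \cite{JMMZ}, and positive results rely on conditions such as submodularity over signals \cite{EFFGK}. Our mechanism in Section~\ref{sec:all} adapts two known ideas: eliciting preferences through small lotteries \cite{AM}, and perturbing equal division by a scoring rule \cite{FWVP}.

\section{Model}

We follow \cite{BELR}, with equal entitlements. A set $M$ of $m$ goods is divided among the agents $N=[n]$, where $n\ge2$. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. Agent $i$ has a private signal $s_i\in S_i$ and a publicly known valuation $v_i:S\times2^M\to\R_{\ge0}$, where $S=S_1\times\dots\times S_n$. Except in Proposition~\ref{prop:submodular}, instances are additive, and we identify $v_i(s,\cdot)$ with a vector $v_i(s)\in\R^M_{\ge0}$. For $f\in\R^M$ and $T\subseteq M$, we write $f(T)=\sum_{g\in T}f_g$, and $\one_T$ is the indicator vector of $T$.

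\paragraph{Fairness Notions.}
For an integer $c\ge0$, an allocation is \emph{EF$c$ with respect to $s$} if, for all $i,j\in N$, there is $Z\subseteq A_j$ with $|Z|\le c$ and $v_i(s,A_i)\ge v_i(s,A_j\setminus Z)$. It is \emph{robustly EF$c$} if it is EF$c$ and remains so when any one good changes hands. The MMS of agent $i$ at $s$ is $\max_A\min_jv_i(s,A_j)$.

\paragraph{Allocation Mechanisms.}
A \emph{lottery} is a distribution over allocations, and its \emph{marginals} are $x_{ig}=\Pr[g\in A_i]$. A mechanism maps the agents' messages to a lottery. It is \emph{direct} if the message of agent $i$ is a report $r_i\in S_i$. In that case $x_i(r)$ denotes her vector of marginals, so her expected value is $v_i(s)\cdot x_i(r)$.

\begin{definition}[Truthful and Fair Mechanisms]
A direct mechanism $\cM$ is \emph{$\eps$-truthful} if, for all $s\in S$, $i\in N$ and $r_i\in S_i$,
\[
\E_{A\sim\cM(r_i,s_{-i})}[v_i(s,A_i)]\le(1+\eps)\,\E_{A\sim\cM(s)}[v_i(s,A_i)].
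\]
It is \emph{truthful} if this holds with $\eps=0$, which is ex post incentive compatibility. It is \emph{$(c,\delta)$-fair} if, for all $s$, an allocation drawn from $\cM(s)$ is EF$c$ with respect to $s$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Equilibria]\label{def:eq}
Suppose, as in \cite{BELR}, that agent $i$ sends a report $r_i\in S_i$ and a bid $b_i$. A profile $(r,b)$ is a \emph{pure Nash equilibrium} (PNE) at $s$ if each agent's message maximizes her expected value under the perceived valuation $v_i(s_i,r_{-i})$, given the other messages.

Now let the messages be arbitrary, and let $S$ be finite and carry a common prior in which each $s_i$ has positive probability. A strategy maps an agent's own signal to a possibly random message. A strategy profile is an \emph{$\eps$-Bayes--Nash equilibrium} ($\eps$-BNE, or BNE if $\eps=0$) if no agent, conditional on her signal, can raise her expected true value by a factor larger than $1+\eps$.
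\end{definition}

\begin{remark}
In an $\eps$-truthful mechanism, truth-telling is an $\eps$-BNE for every prior. For $\eps=0$ it is also a PNE at every $s$. Conversely, suppose that strategies depending only on the agents' own signals are best responses up to a factor $1+\eps$, under the true values, at every $s$. Composing them with the mechanism gives an $\eps$-truthful direct mechanism. In this sense $c^*$ covers all mechanisms without guessing.
\end{remark}

The function $\Phi(n,\lambda)$ is nonincreasing in $\lambda$, and $\Phi(n,\lambda/a)\le a\,\Phi(n,\lambda)$ for $a\ge1$. So constant factors in $\lambda$ do not affect our bounds.

\section{The Case of Truthful Reporting}\label{sec:upper}

In this section each agent reports only her own signal. The reports decide which goods are bundled together, but they have little or no effect on the probability that a given agent receives a given good.

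\subsection{The Interdependent Value Order-\&-Cut Mechanism}

\begin{theorem}\label{thm:upper}
For every additive instance and all $\eps,\delta\in[0,1]$, there is an $\eps$-truthful and $(c,\delta)$-fair mechanism with $c=O(\Phi(n,\eps+\delta))$. Moreover, under truthful reports the outcome is robustly EF$c$ with probability at least $1-\delta$. If $\eps=0$, all marginals equal $1/n$ for all reports.
\end{theorem}

The mechanism is built on the following theorem.

\begin{theorem}[Near-Uniform Lotteries]\label{thm:lottery}
For all additive valuations $v_1,\dots,v_n\in\R^M_{\ge0}$ and every $\eta\in[0,1]$, there is a lottery over robustly EF$c$ allocations, with $c=O(\Phi(n,\eta))$, all of whose marginals lie in $[(1-\eta)/n,(1+\eta)/n]$.
\end{theorem}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{IDV Order-\&-Cut}\label{mech:main}
\KwData{Reports $r\in S$ and parameters $\eps,\delta$.}
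\eIf{$\eps\ge\delta$}{
Draw $A$ from the lottery of Theorem~\ref{thm:lottery} for $v_1(r),\dots,v_n(r)$ and $\eta=\eps/3$\;
}{
Take the lottery of Theorem~\ref{thm:lottery} for $v_1(r),\dots,v_n(r)$ and $\eta=\delta$, with marginals $z$\;
With probability $1-\delta$, draw $A$ from this lottery\;
Otherwise, give each good $g$ to agent $i$ with probability $y_{ig}=(1/n-(1-\delta)z_{ig})/\delta$\;
}
\KwResult{The allocation $A$.}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper} from Theorem~\ref{thm:lottery}]
In the first branch, a lie raises an agent's expected value by a factor of at most $(1+\eps/3)/(1-\eps/3)\le1+\eps$. In the second branch, $y_{ig}\ge0$ because $(1-\delta)(1+\delta)\le1$, and $\sum_iy_{ig}=1$. The overall marginals are then exactly $1/n$, so a lie changes nothing. In both branches $\eta\ge(\eps+\delta)/6$, which gives the bound on $c$.
\end{proof}

To prove Theorem~\ref{thm:lottery}, we use Kakutani's fixed-point theorem and three published results.

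\begin{theorem}\label{thm:tools}
\begin{enumerate}[label=(\alph*)]
\item \emph{\cite{Spencer,LSV}} Given $\ell$ vectors in $[0,1]^J$, with $J\ne\emptyset$, and a point $x\in[-1,1]^J$, there is $\chi\in\{-1,1\}^J$ with $|f\cdot(\chi-x)|=O\bigl(\sqrt{|J|\ln(2+\ell/|J|)}\bigr)$ for each given vector $f$.
\item \emph{\cite{DS}, \cite[Lemma 2.7]{MS}} Given $\ell$ vectors in $[0,1]^M$, there is a partition $B_1,\dots,B_n$ of $M$ with $|f(B_j)-f(M)/n|=O(\sqrt\ell)$ for each $j$ and each given vector $f$.
\item \emph{\cite{Stromquist}} Given absolutely continuous probability measures $\nu_1,\dots,\nu_n$ on $[0,1]$, there is a partition of $[0,1]$ into intervals $I_1,\dots,I_n$ with $\nu_i(I_i)\ge\nu_i(I_j)$ for all $i,j$.
\end{enumerate}
\end{theorem}

\paragraph{Ordering the goods.}
Let $\varphi(t)=\sqrt{t\ln(2+n/t)}$ for $t>0$. This function is increasing, and for $a\ge1$ and integers $j\ge0$ it satisfies
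\begin{equation}\label{eq:phi}
\varphi(at)\le\sqrt a\,\varphi(t),\qquad \varphi(2^{-j}t)\le\sqrt{(j+1)2^{-j}}\,\varphi(t).
\end{equation}
The first lemma is a variant of Spencer's theorem for vectors of bounded sum. We claim no novelty for it, and include a proof in the style of \cite{BLV}.

\begin{lemma}\label{lem:halve}
There is a constant $C_1$ with the following property. Let $t\ge400\ln(2+n)$, and let $\cF$ consist of at most $6n$ vectors $f\in[0,1]^M$ with $f(M)\le t$. Then some $T\subseteq M$ satisfies $|f(T)-f(M)/2|\le C_1\varphi(t)$ for all $f\in\cF$.
\end{lemma}

\begin{proof}
We may ignore the goods on which all vectors vanish. Let $L=\ln(2+n/t)$ and $\beta=\sqrt{L/t}\le1/20$, so that $\beta\varphi(t)=\beta^2t=L$. For $f\in\cF^\pm=\cF\cup(-\cF)$, define
\[
\psi_f(x)=\beta f\cdot x-4\beta^2\sum_gf_g^2x_g^2,\qquad \Psi(x)=\sum_{f\in\cF^\pm}e^{\psi_f(x)}.
\]
Let $x$ minimize $\Psi$ over the points of $[-1,1]^M$ that satisfy $f\cdot x\le5\varphi(t)$ for all $f\in\cF^\pm$. Then $\Psi(x)\le\Psi(0)\le12n$. If the constraint of $f$ is tight, then $\psi_f(x)\ge5L-4L=L$. So at most $12ne^{-L}\le12t$ of these constraints are tight.

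Let $J=\{g:|x_g|<1\}$. We claim that $|J|\le24t$. Otherwise, the space $U\subseteq\R^J$ of directions orthogonal to all tight $f$ has dimension greater than $|J|/2$. The Hessian of $\Psi$ at $x$, restricted to $J$, is $B-8\beta^2W$, where
\[
B=\sum_fe^{\psi_f}\,\nabla\psi_f\nabla\psi_f^{\top},\qquad W=\operatorname{diag}\Bigl(\sum_fe^{\psi_f}f_g^2\Bigr)_{g\in J}\succ0 .
\]
Since $|\partial_g\psi_f|\le(1+8\beta)\beta|f_g|\le1.4\beta|f_g|$, the matrix $W^{-1/2}BW^{-1/2}$ is positive semidefinite with trace at most $2\beta^2|J|$. Averaging over an orthonormal basis of $W^{1/2}U$ gives a nonzero $u\in U$ with $u^\top Bu\le4\beta^2u^\top Wu$. Thus $\Psi$ has negative second derivative along $u$. Small steps along $u$ and $-u$ are both feasible, which contradicts minimality.

Round the coordinates in $J$ by Theorem~\ref{thm:tools}(a). The resulting $\chi\in\{-1,1\}^M$ has $|f\cdot\chi|\le5\varphi(t)+O(\varphi(24t))=O(\varphi(t))$. Take $T=\{g:\chi_g=1\}$.
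\end{proof}

When the goods are placed on $[0,1]$, we write $M_I$ for the set of goods in the interval $I$, and $|I|$ for the length of $I$.

\begin{lemma}\label{lem:line}
There are constants $C_0,C_2$ with the following property. Let $\kappa\ge C_0\ln(2+n)$, and let $\cF$ consist of at most $6n$ vectors $f\in[0,1]^M$ with $f(M)\le n\kappa$. Then the goods can be placed at distinct points of $(0,1)$ so that
\[
\bigl|f(M_I)-|I|f(M)\bigr|\le C_2\varphi(\kappa)
\]
for all $f\in\cF$ and all intervals $I\subseteq[0,1]$ with $|I|\le2/n$.
\end{lemma}

\begin{proof}
Let $C_0=\max\{400,64C_1^2\}$, $t^*=C_0\ln(2+n)$ and $t_\ell=n\kappa/2^\ell$. Let $\ell^*$ be the last index with $t_\ell\ge t^*$. Put $e_\ell=8C_1\varphi(t_\ell)$. For $\ell\le\ell^*$ we have $\varphi(t_\ell)\le t_\ell/\sqrt{C_0}$, so $e_\ell\le t_\ell$.

We assign a set of goods $T$ to each dyadic interval of length $2^{-\ell}$, for $\ell\le\ell^*$, so that $|f(T)-2^{-\ell}f(M)|\le e_\ell$ for all $f\in\cF$. The interval $[0,1]$ receives $M$. A set at level $\ell<\ell^*$ has $f(T)\le2t_\ell$, and we split it between the two halves of its interval by Lemma~\ref{lem:halve}. By \eqref{eq:phi}, each part has error at most
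\[
e_\ell/2+C_1\varphi(2t_\ell)\le(4\sqrt2+2)C_1\varphi(t_{\ell+1})\le e_{\ell+1}.
\]
Call the intervals of level $\ell^*$ \emph{cells}, and place the goods of each cell at distinct points of its interior.

Let $|I|\le2/n$. Up to endpoints, $I$ consists of parts of at most two cells and of whole dyadic intervals, at most two from each level. These levels have $t_\ell\le2\kappa$. By \eqref{eq:phi}, the whole intervals contribute an error of at most $16C_1\sum_{j\ge0}\varphi(2^{-j}\cdot2\kappa)=O(\varphi(\kappa))$. Each partial cell contributes at most $2t_{\ell^*}<4t^*$. Finally, $\ln(2+n/t^*)=\Omega(\ln(2+n))$, so $t^*=O(\varphi(t^*))=O(\varphi(\kappa))$.
\end{proof}

\paragraph{Cutting the line.}
We call an allocation \emph{$(\eta,\Delta)$-balanced for $f$} if
\[
|f(A_j)-f(M)/n|\le\eta f(M)/n+\Delta\qquad\text{for all }j\in N.
\]
The next lemma combines this multiplicative guarantee for many vectors with a purely additive bound on envy.

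\begin{lemma}\label{lem:cut}
There is a constant $K$ with the following property. Let $\eta\in(0,1]$ and $\Delta=K\ln(2+\eta^2n)/\eta$. Then $\Delta\ge\max\{\ln(2+n),1/\eta\}$. Moreover, for all $w_1,\dots,w_n\in[0,1]^M$ and every family $\cF$ of at most $5n$ vectors in $[0,1]^M$, there is an allocation $A$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $w_i(A_j)-w_i(A_i)\le\Delta$ for all $i,j\in N$;
\item $A$ is $(\eta,\Delta)$-balanced for every $f\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\ln(2+\eta^2n)$, $\kappa=\Delta/\eta=KL/\eta^2$ and $\theta=\eta/8$. We have $\ln(2+n)\le L+2\ln(1/\eta)\le4L/\eta$. Also, $\varphi(\kappa)\le\sqrt{\kappa L}=\Delta/\sqrt K$ when $KL\ge1$. For large $K$, the stated lower bounds on $\Delta$ follow, and so do
\[
\kappa\ge C_0\ln(2+n),\qquad C_2\varphi(\kappa)+2\le\Delta/8=\theta\kappa .
\]

Divide each $f\in\cF\cup\{w_1,\dots,w_n\}$ by $\max\{1,f(M)/(n\kappa)\}$, and apply Lemma~\ref{lem:line} to the scaled vectors. Surround the goods by small disjoint segments. Let $\widetilde f$ be the measure that spreads mass $f_g$ uniformly over the segment of $g$. An interval cuts at most two segments, so $|\widetilde f(I)-f(M_I)|\le2$. Undoing the scaling, we obtain for $|I|\le2/n$ that
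\begin{equation}\label{eq:interval}
f(M_I)\text{ and }\widetilde f(I)\text{ are both within }\theta\max\{\kappa,f(M)/n\}\text{ of }|I|f(M).
\end{equation}

Call agent $i$ \emph{large} if $w_i(M)\ge n\kappa$. Let $\nu_i=\widetilde w_i/w_i(M)$ for large agents, and let $\nu_i$ be Lebesgue measure for the others. In both cases $\bigl|\nu_i(I)-|I|\bigr|\le\theta/n$ whenever $|I|\le2/n$. Take the intervals $I_1,\dots,I_n$ of Theorem~\ref{thm:tools}(c), and let $A_j=M_{I_j}$.

Envy-freeness forces these intervals to have almost equal lengths. Let $I_i$ be a shortest one, so $|I_i|\le1/n$. If some $I_j$ were longer than $|I_i|+2\theta/n$, it would contain an interval $I$ with $|I_i|+2\theta/n<|I|\le2/n$. Then
\[
\nu_i(I_j)\ge|I|-\theta/n>|I_i|+\theta/n\ge\nu_i(I_i),
\]
a contradiction. So every length is within $2\theta/n$ of $1/n$. By \eqref{eq:interval},
\[
|f(A_j)-f(M)/n|\le3\theta f(M)/n+\theta\kappa
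\]
for all $j$ and all $f\in\cF\cup\{w_1,\dots,w_n\}$. This proves (ii). If $i$ is not large, it also gives $w_i(A_j)-w_i(A_i)\le8\theta\kappa=\Delta$. If $i$ is large, then $\widetilde w_i(I_i)\ge\widetilde w_i(I_j)$, so $w_i(A_j)-w_i(A_i)\le4\le\Delta$.
\end{proof}

To pass from additive envy to EF$c$, we treat each agent's best goods separately, as in \cite{MS}. Given $\Delta\ge1$, let $Q=\lceil100\Delta\rceil$. Let $H_i$ consist of the $\min\{m,nQ\}$ goods that $v_i$ values most, and let $h_i=\min_{g\in H_i}v_{ig}$. From now on, $w_i\in[0,1]^M$ is given by $w_{ig}=0$ for $g\in H_i$ and $w_{ig}=v_{ig}/h_i$ for $g\notin H_i$, with $0/0=0$.

\begin{lemma}\label{lem:efc}
Let $\eta\le1/5$ and $\Delta\ge1$. Suppose that $A$ is $(\eta,\Delta)$-balanced for every $\one_{H_i}$, and that $w_i(A_j)-w_i(A_i)\le\Delta$ for all $i,j$. Then every allocation $A'$ with $|A_j\triangle A'_j|\le20\Delta$ for all $j$ is robustly EF$c$ for $c=2Q$.
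\end{lemma}

\begin{proof}
Let $B$ arise from $A'$ by moving at most one good, so $|A_j\triangle B_j|\le21\Delta$ for all $j$. Fix $i$ and $j$. The set $B_j\cap H_i$ has at most $1.2Q+22\Delta\le2Q$ goods, and we remove it from $B_j$. If $H_i=M$, nothing remains. Otherwise $|B_i\cap H_i|\ge0.8Q-22\Delta\ge43\Delta$, while $w_i(B_j)\le w_i(B_i)+43\Delta$. Hence
\[
v_i(B_j\setminus H_i)=h_iw_i(B_j)\le h_iw_i(B_i)+43\Delta h_i\le v_i(B_i\setminus H_i)+v_i(B_i\cap H_i).\qedhere
\]
\end{proof}

\paragraph{Controlling the marginals.}
We now choose the family $\cF$ so that it detects the goods whose probabilities are distorted. Let $X$ be the polytope of nonnegative matrices $(x_{ig})$ with $\sum_ix_{ig}=1$ for each $g$. For $x\in X$ and $\eta>0$, define the \emph{excess} $a^+$, the \emph{deficit} $a^-$, and two derived quantities:
\[
a^\pm_{ig}=\max\Bigl\{0,\ \pm\Bigl(x_{ig}-\frac1n\Bigr)-\frac{2\eta}n\Bigr\},\qquad
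\rho_{ig}=\frac{a^+_{ig}}{\max\{x_{ig},1/n\}},\qquad D_g=\sum_ia^-_{ig}.
\]
Note that $\rho_{ig},D_g\in[0,1]$ and $\rho_{ig}x_{ig}=a^+_{ig}$.

\begin{lemma}\label{lem:fixed}
Let $\eta\in(0,1/5]$, and let $\Delta$ be as in Lemma~\ref{lem:cut}. There is a lottery whose marginals $x$ satisfy $a_i^\pm(M)\le\Delta$ for all $i$, and such that every allocation $A$ in its support satisfies the hypotheses of Lemma~\ref{lem:efc}, as well as $\rho_i(A_i)\le3\Delta$ and $D(A_i)\le3\Delta$ for all $i$.
\end{lemma}

\begin{proof}
For $x\in X$, let $\sigma^\pm_{ig}$ be the point of $[0,1]$ nearest to $(\pm(nx_{ig}-1)-\eta)/\eta$. The family
\[
\cF(x)=\{\one_{H_i},\ \sigma_i^+,\ \sigma_i^-,\ \rho_i: i\in N\}\cup\{D\}
\]
has at most $5n$ vectors, each depending continuously on $x$. Let $G(x)$ be the set of allocations that satisfy (i) and (ii) of Lemma~\ref{lem:cut} for $w_1,\dots,w_n$ and $\cF(x)$. By that lemma, $G(x)$ is nonempty.

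View allocations as $0/1$ matrices in $X$. The correspondence $x\mapsto\operatorname{conv}G(x)$ has a closed graph. Indeed, let $x^k\to x$ and $y^k\to y$, with $y^k\in\operatorname{conv}G(x^k)$. There are finitely many allocations, so along a subsequence $G(x^k)$ is a fixed set $G$. By continuity $G\subseteq G(x)$, so $y\in\operatorname{conv}G(x)$. Kakutani's theorem now gives a point $x\in\operatorname{conv}G(x)$, that is, a lottery on $G(x)$ with marginals $x$.

Taking expectations in the balance condition for $\sigma_i^\pm$ and the bundle $A_i$ gives
\[
\sum_g\sigma^\pm_{ig}\Bigl(\pm\Bigl(x_{ig}-\frac1n\Bigr)-\frac\eta n\Bigr)\le\Delta .
\]
Every term is nonnegative, and $\sigma^\pm_{ig}=1$ whenever $a^\pm_{ig}>0$. So the term of $g$ is at least $a^\pm_{ig}$, and $a_i^\pm(M)\le\Delta$. It follows that $\rho_i(M)\le n\Delta$ and $D(M)\le n\Delta$. The balance conditions for $\rho_i$ and $D$ then bound $\rho_i(A_i)$ and $D(A_i)$ by $(1+\eta)\Delta+\Delta\le3\Delta$.
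\end{proof}

Each agent's total excess and deficit are now at most $\Delta$. It remains to remove them by moving $O(\Delta)$ goods per agent.

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
After dividing $\eta$ by $5$, it suffices to treat $\eta\in[0,1/5]$ and to obtain marginals within $5\eta/n$ of $1/n$.

If $\eta\le1/\sqrt n$, then $\Phi(n,\eta)=\Theta(\sqrt n)$. By Theorem~\ref{thm:tools}(b), there is $\Delta=O(\sqrt n)$, with $\Delta\ge1$, such that any $2n$ vectors in $[0,1]^M$ have a $(0,\Delta/2)$-balanced partition. Apply this to the vectors $w_i$ and $\one_{H_i}$, and assign the parts by a uniformly random permutation. All marginals are $1/n$, and Lemma~\ref{lem:efc} applies to every outcome.

Now let $\eta>1/\sqrt n$. Then the value $\Delta$ of Lemma~\ref{lem:cut} is $O(\Phi(n,\eta))$. Draw $A$ from the lottery of Lemma~\ref{lem:fixed}. Obtain $A'$ by applying two steps to each good $g$, independently across goods:
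\begin{enumerate}
\item If $g\in A_i$, then with probability $\rho_{ig}$ hand $g$ to a uniformly random agent.
\item Independently of this, hand $g$ to agent $j$ with probability $a^-_{jg}/(1+D_g)$, for each $j\in N$. With the remaining probability $1/(1+D_g)$, leave it where it is.
\end{enumerate}
Then
\[
\Pr[g\in A'_i]=\frac{(x_{ig}-a^+_{ig}+a^-_{ig})+\frac1n\sum_ja^+_{jg}}{1+D_g}.
\]
Only the expression in parentheses depends on $i$, and it lies within $2\eta/n$ of $1/n$. So for a fixed $g$, these $n$ probabilities differ by at most $4\eta/n$. They sum to $1$, so each is within $4\eta/n$ of $1/n$.

Conditional on $A$, the quantity $|A_i\triangle A'_i|$ is a sum of independent indicators with mean at most
\[
\rho_i(A_i)+D(A_i)+\frac1n\sum_j\rho_j(A_j)+a_i^-(M)\le10\Delta .
\]
By the Chernoff bound, it exceeds $20\Delta$ with probability at most $e^{-3\Delta}$. This is at most $\eta/n^2$, since $\Delta\ge\max\{\ln n,1/\eta\}$. Output $A'$ if $|A_i\triangle A'_i|\le20\Delta$ for all $i$, and output $A$ otherwise. This changes each marginal by at most $\eta/n$. By Lemma~\ref{lem:efc}, every output is robustly EF$c$ with $c=2Q=O(\Delta)$.
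\end{proof}

\subsection{Discussion on Mechanism~\ref{mech:main}}

For a fixed $\eps>0$ and $\delta=0$, every outcome is envy-free up to $O(\log n)$ goods. For $\eps=0$ and a fixed $\delta>0$, the mechanism is exactly truthful and envy-free in expectation, and it has the same guarantee with probability $1-\delta$. We promise nothing in the remaining event. Both statements also apply to independent private values, with bounds that do not depend on $m$. The construction uses fixed-point theorems, and we do not know how to run it in polynomial time.

\section{The Case of Arbitrary Equilibria}\label{sec:all}

For $\eps=0$, Mechanism~\ref{mech:main} leaves the agents indifferent among their reports, so it also has equilibria in which they lie. In this section we remove the indifference by moving at most one good.

\subsection{The Interdependent Value Bid-\&-Decode Mechanism}

We treat both settings of Definition~\ref{def:eq} together. Let $P_i(s_i,r_{-i})$ be the vector of values that agent $i$ perceives. In the PNE setting it is $v_i(s_i,r_{-i})$. In the Bayesian setting it is $\E[v_i(s)\mid s_i]$, and the reports $r$ play no role. An instance is \emph{identifiable}, in either setting, if for all $i$ and $r_{-i}$ the vectors $P_i(s_i,r_{-i})$, $s_i\in S_i$, are nonzero and no two of them are proportional.

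\begin{theorem}\label{thm:all}
For every identifiable additive instance and every $\delta\in[0,1]$, there is a mechanism with the following properties, where $c=O(\Phi(n,\delta))$.
\begin{enumerate}[label=(\arabic*)]
\item In the PNE setting, there is a PNE at every $s$. In every PNE at $s$, the outcome is EF$c$ with respect to $s$ with probability at least $1-\delta$.
\item In the Bayesian setting, each agent has, for each signal, a bid that is strictly better than every other bid, whatever strategies the others use. In every BNE, conditional on any $s$ in the support of the prior, the outcome is EF$c$ with respect to $s$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{IDV Bid-\&-Decode}\label{mech:all}
\KwData{From each agent $i$, a report $r_i\in S_i$ and a bid $b_i\in\R^M_{\ge0}$ with $\|b_i\|_2=1$.}
Let $\widehat s_i$ be the signal with $P_i(\widehat s_i,r_{-i})$ proportional to $b_i$, or a default signal if there is none\;
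Draw $A$ from Mechanism~\ref{mech:main} with reports $\widehat s$ and parameters $(0,\delta)$\;
Independently, pick a uniformly random pair $(i,g)\in N\times M$\;
With probability $b_{ig}$, move $g$ to agent $i$\;
\KwResult{The resulting allocation.}
\end{algorithm}

\begin{proof}
The allocation $A$ has marginals $1/n$ for every $\widehat s$. So the final marginals are
\[
x_{ig}=\frac1n+\frac1{nm}\Bigl(b_{ig}-\frac1n\sum_jb_{jg}\Bigr).
\]
In both settings, the objective of agent $i$ is therefore $\frac{n-1}{n^2m}\,P_i(s_i,r_{-i})\cdot b_i$ plus a term that her message does not affect. By the Cauchy--Schwarz inequality, her unique optimal bid is
\[
b_i=P_i(s_i,r_{-i})/\|P_i(s_i,r_{-i})\|_2 .
\]
The equilibria are thus exactly the profiles with these bids and arbitrary reports. By identifiability, $\widehat s=s$ in each of them. With probability at least $1-\delta$, the allocation $A$ is robustly EF$c$ with respect to $s$, and then the final allocation is EF$c$.
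\end{proof}

\subsection{Discussion on Mechanism~\ref{mech:all}}

An agent's bid only says what she believes the goods are worth to her. False reports may distort this belief, but the mechanism sees those reports and undoes the distortion.

Randomization is necessary for part (1). The impossibility in \cite[Section 6]{BELR} uses a common valuation that is a $0/1$ vector known to agent 1. It needs only nonzero vectors, so it holds on an identifiable instance. Its proof also applies to EF$c$ whenever $m>2nc$. Indeed, at the all-ones signal a fair PNE gives agent 1 a set $A_1$ of more than $c$ goods, and the same profile is an unfair PNE at the signal $\one_{A_1}$.

Some assumption in the spirit of identifiability is also needed. Two signals that give their holder the same valuation have the same PNE, however much they differ for the other agents. We do not claim that the value of $c$ in Theorem~\ref{thm:all} is optimal for identifiable instances.

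\section{Impossibilities}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
There are constants $n_0$ and $\lambda_0>0$ such that the following holds for all $n\ge n_0$.
\begin{enumerate}[label=(\arabic*)]
\item If $\eps,\delta\ge0$ and $\eps+\delta\le\lambda_0$, there is an additive instance with finitely many signals and $0/1$ values on which every $\eps$-truthful, $(c,\delta)$-fair mechanism has $c=\Omega(\Phi(n,\eps+\delta))$.
\item If $0\le\eps\le\lambda_0$, there is an additive instance with i.i.d.\ one-bit signals, and values that are nondecreasing affine functions of the signals, with the following property. If some $\eps$-BNE of some mechanism is almost surely EF$c$ with respect to the true signals, then $c=\Omega(\Phi(n,\eps))$.
\end{enumerate}
\end{theorem}

For a profile $u=(u_1,\dots,u_n)$ of vectors in $\{0,1\}^M$, define the average proportional share and the \emph{forced surplus} by
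\[
\mu=\frac1n\sum_i\frac{u_i(M)}n,\qquad
\Gamma=\min_A\frac1n\sum_i\Bigl(\max_ju_i(A_j)-\frac{u_i(M)}n\Bigr).
\]
If $A$ is EF$c$ for $u$, then $u_i(A_i)\ge\max_ju_i(A_j)-c$ for each $i$, and so
\begin{equation}\label{eq:surplus}
\frac1n\sum_iu_i(A_i)\ge\mu+\Gamma-c .
\end{equation}
We first construct profiles with large $\Gamma$. We need a tail bound, which follows from the blocking argument of \cite{Mont}.

\begin{lemma}\label{lem:tail}
Let $p\ge1$ be an integer, let $y\in\Z^d_{\ge0}$ have sum $B\ge2p$, and let $\xi$ be uniform in $\{-1,1\}^d$. Then $\Pr\bigl[\xi\cdot y\ge\frac12\sqrt{pB/2}\bigr]\ge\frac12\cdot11^{-p}$.
\end{lemma}

\begin{proof}
Scan the coordinates, and close a block as soon as its sum reaches $B/(2p)$. Stop when $p$ blocks are closed or the coordinates run out. We claim that the Euclidean norms of the closed blocks add up to at least $\sqrt{pB/2}$. If there are $p$ blocks, this holds because each has norm at least $\sqrt{B/(2p)}$, by integrality. Otherwise, deleting the last coordinate of each closed block leaves at most $p$ parts, counting the unclosed remainder, each of sum less than $B/(2p)$. The deleted coordinates then add up to at least $B/2\ge\sqrt{pB/2}$, and the claim follows.

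The signed sum $Z$ of a block is symmetric and satisfies $\E Z^4\le3(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z$ is at least half the norm of the block with probability at least $3/32>1/11$. The signed sum of the coordinates outside the closed blocks is nonnegative with probability at least $1/2$. All these events are independent.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $\gamma=1/576$. There is a constant $C\ge2$ such that, for all integers $p\ge1$, $k\ge8p$ and $n\ge C^pk$, some $0/1$ profile has $\mu\le k$ and $\Gamma\ge\gamma\sqrt{pk}$.
\end{lemma}

\begin{proof}
Set
\[
R=3\cdot11^p,\qquad h=\lfloor n/(16R)\rfloor,\qquad d=\lceil nk/h\rceil,\qquad \tau=\sqrt{pk}/24,\qquad n'=\lfloor n/2\rfloor .
\]
For large $C$ we have $h\ge1$. Hence $h\ge n/(32R)$ and $d\le33Rk$. There are $d$ kinds of goods, with $h$ copies of each. The average bundle size $\bar k=m/n$ lies in $[k,k+1]$.

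The agents form $n'$ pairs, and a leftover agent has the zero valuation. Each pair has a vector $\xi\in\{-1,1\}^d$. Its two members, with valuations $u^+$ and $u^-$, value a good of kind $t$ at $(1+\xi_t)/2$ and $(1-\xi_t)/2$. Thus $\mu\le\bar k/2\le k$.

\emph{Choosing the signs.} Consider a tuple $(y_1,\dots,y_R)$ of vectors in $\Z_{\ge0}^d$. A coordinate is \emph{private} to $y_j$ if $y_j$ is the only vector of the tuple that is nonzero there. Let $y'_j$ be $y_j$ with all its non-private coordinates set to zero. Call the tuple \emph{spread} if each $y_j$ has sum at most $3k$ and each $y'_j$ has sum at least $k/4$. Say that $\xi$ \emph{separates} the tuple if $\xi\cdot(y_j-y_R)\ge4\tau$ for some $j<R$.

We claim that a uniform $\xi$ separates a given spread tuple with probability at least $1/4$. The sums $\xi\cdot y'_j$ are independent, $R-1\ge2\cdot11^p$, and $4\tau\le\frac12\sqrt{pk/8}$. By Lemma~\ref{lem:tail}, with probability at least $1-1/e>1/2$, some $j<R$ has $\xi\cdot y'_j\ge4\tau$. Condition on the signs of the coordinates private to $y_1,\dots,y_{R-1}$, and fix such a $j$. The vector $y_j-y'_j-y_R$ vanishes on those coordinates. So its product with $\xi$ is still symmetric, and is nonnegative with probability at least $1/2$. This proves the claim.

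Choose the $n'$ sign vectors independently and uniformly. By Hoeffding's inequality, the probability that fewer than $n'/8$ of them separate a given spread tuple is at most $e^{-n'/32}$. The number of spread tuples is at most $\binom{d+3k}{3k}^R\le(33R)^{3kR}$. For large $C$, the assumption $n\ge C^pk$ gives $n'/32>3kR\ln(33R)$. We can therefore fix the signs so that every spread tuple is separated by at least $n'/8$ pairs.

\emph{Bounding the surplus.} Fix an allocation $A$, and let $y_j\in\Z^d_{\ge0}$ count the goods of each kind in $A_j$. A pair contributes $Y=\max_ju^+(A_j)+\max_ju^-(A_j)-\bar k$ to the sum in the definition of $\Gamma$. For all $j,j'$,
\begin{equation}\label{eq:pair}
Y\ge\frac{|A_j|+|A_{j'}|}2-\bar k+\frac{\xi\cdot(y_j-y_{j'})}2 .
\end{equation}
Taking $j=j'$ shows that $Y\ge\max_j|A_j|-\bar k\ge0$. In particular, if some bundle has size at least $\bar k+\tau$, then every pair has $Y\ge\tau$.

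Otherwise, at least $n/2$ bundles have size at least $\bar k-\tau$. Call them \emph{typical}. Their sizes lie in $[k/2,3k]$. Select each typical bundle independently with probability $1/(4h)$. A kind occurs in at most $h$ bundles. So, given that a bundle is selected, each of its goods shares its kind with another selected bundle with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at most half of its goods do so. The expected number of selected bundles with this property is at least
\[
\frac n2\cdot\frac1{4h}\cdot\frac12\ge R .
\]
Hence some $R$ typical bundles form a spread tuple. At least $n'/8$ pairs separate it, and \eqref{eq:pair} gives $Y\ge-\tau+2\tau=\tau$ for each of them.

In both cases the contributions add up to at least $n'\tau/8\ge n\tau/24$. Thus $\Gamma\ge\tau/24=\gamma\sqrt{pk}$.
\end{proof}

\begin{corollary}\label{cor:profile}
Let $n\ge n_0=8C$ and $0\le\lambda\le\lambda_0=\gamma/12$. Some $0/1$ profile has $\Gamma=\Omega(\Phi(n,\lambda))$ and $\lambda\mu\le\Gamma/4$.
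\end{corollary}

\begin{proof}
Let $q=\lfloor\min\{n/C,(\gamma/(4\lambda))^2\}\rfloor$, where the second term is infinite if $\lambda=0$. Then $q\ge8$. Let $p\ge1$ be the largest integer with $pqC^p\le n$, and apply Lemma~\ref{lem:profile} with $k=pq$. We get $\Gamma\ge\gamma p\sqrt q$ and $\lambda\mu\le\lambda pq\le\gamma p\sqrt q/4\le\Gamma/4$.

If $q=\lfloor n/C\rfloor$, then $\Gamma=\Omega(\sqrt n)$, which suffices. Otherwise $\sqrt q=\Omega(1/\lambda)$ and $\lambda^2n\le n/q<(p+1)C^{p+1}$. Hence $p=\Omega(\ln(2+\lambda^2n))=\Omega(\ln(1+\lambda\sqrt n))$, as required.
\end{proof}

It remains to show that incentives do not leave room for this surplus.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Take the profile $u$ of Corollary~\ref{cor:profile} for $\lambda=\eps+\delta$, with indices read modulo $n$. There are $2n$ states. In state $\mathsf{shift}_t$, for $t\in[n]$, each agent $i$ has valuation $u_{i+t}$. In state $\mathsf{common}_\ell$, for $\ell\in[n]$, all agents have valuation $u_\ell$. Identify the states with $\Z_{2n}$, let $S_i=\Z_{2n}$, and let the state be $\sum_is_i$.

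Fix an $\eps$-truthful, $(c,\delta)$-fair mechanism. Let $\bar x_i(\omega)$ be the average of $x_i(s)$ over the signal vectors with state $\omega$. Adding a constant to $s_i$ maps the signal vectors of one state bijectively onto those of any other chosen state. Averaging the corresponding incentive constraints gives
\[
u_{i+t}\cdot\bar x_i(\mathsf{shift}_t)\le(1+\eps)\,u_{i+t}\cdot\bar x_i(\mathsf{common}_{i+t}).
\]
Sum over $i$ and $t$. The right-hand sides add up to $(1+\eps)\sum_\ell u_\ell(M)=(1+\eps)n^2\mu$. Permuting the agents changes neither $\mu$ nor $\Gamma$. So by \eqref{eq:surplus}, the left-hand sides add up to at least $n^2(1-\delta)(\mu+\Gamma-c)$. Therefore
\[
(1-\delta)(\Gamma-c)\le(\eps+\delta)\mu\le\Gamma/4,
\]
and $c\ge\Gamma/2$.

(2) Take the profile $u$ for $\lambda=\eps$. Each signal is $1$ with probability $\pi$ and $0$ otherwise, independently, and
\[
v_j(s)=\frac{u_j}{2m}+\sum_{i\in N}s_iu_i .
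\]
As in Example~\ref{ex:hide}, the signal $s_i=1$ means that the goods agent $i$ likes are valuable to everybody. No bundle is ever worth more than $(n+1)m$. Let $\pi_0=(1-\pi)^{n-1}$, and choose $\pi>0$ so small that $(1-\pi_0)(n+1)m\le\pi_0\Gamma/8$. Fix an $\eps$-BNE as in the statement, and let $x(s)$ be the marginals it induces at $s$.

Suppose that only $s_i$ equals $1$. Then EF$c$ gives $u_i(A_j)+1/2\ge u_i(A_i)-c$ for every $j$. By integrality we may drop the $1/2$, and averaging over $j$ gives $u_i(A_i)\le u_i(M)/n+c$. Agent $i$'s valuation at this signal vector is $\zeta u_i$, where $\zeta=1+1/(2m)$. When her signal is $1$, she can play as if it were $0$. Hence
\[
\pi_0\zeta\,u_i\cdot x_i(\mathbf 0)\le(1+\eps)\Bigl(\pi_0\zeta\Bigl(\frac{u_i(M)}n+c\Bigr)+(1-\pi_0)(n+1)m\Bigr),
\]
which implies $u_i\cdot x_i(\mathbf 0)\le(1+\eps)(u_i(M)/n+c+\Gamma/8)$. At $s=\mathbf 0$ the outcome is EF$c$ for $u$. Averaging over $i$ and using \eqref{eq:surplus}, we obtain
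\[
\mu+\Gamma-c\le(1+\eps)(\mu+c+\Gamma/8)\le\mu+2c+\Gamma/2 .
\]
Thus $c\ge\Gamma/6$.
\end{proof}

Theorem~\ref{thm:main} follows by combining Theorems~\ref{thm:upper} and~\ref{thm:lower}(1). For $n<n_0$ we have $\Phi=O(1)$, and a single good valued by everybody shows that $c^*\ge1$.

We close with two reasons for our focus on envy and on additive valuations. With independent additive values, a mechanism that is truthful in expectation can guarantee a constant fraction of the MMS in every outcome \cite{MTW}. With interdependent values this is impossible.

\begin{proposition}\label{prop:mms}
The largest fraction of the MMS that truthful mechanisms can guarantee to all agents, in every outcome of every additive instance with $n$ agents, is $1/n$.
\end{proposition}

\begin{proof}
For any additive valuations, Bu and Tao \cite{BT} construct a lottery with all marginals equal to $1/n$ that always gives every agent $1/n$ of her MMS. Applying it to $v_1(r),\dots,v_n(r)$ is truthful.

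For the converse, let $M$ consist of $n-1$ red goods and $n$ blue goods, and let the signals be bits. If $s_j=1$ for some $j\ne i$, agent $i$ values red goods at $0$. Otherwise she values them at $2n$. Blue goods are always worth $1$. At $s=\mathbf 0$ all valuations agree, so some agent $i$ has expected value at most $(2n(n-1)+n)/n=2n-1$.

Suppose that only $s_i$ equals $1$. Each other agent has MMS $1$ and needs a blue good, which leaves at most one blue good for $i$. Her MMS is $n$. So any guarantee above $1/n$ must always give her a red good, worth $2n$. She then gains by reporting $1$ at $s=\mathbf 0$.
\end{proof}

\begin{proposition}\label{prop:submodular}
For every $m$, there is an instance with two agents, $m$ goods, monotone submodular valuations and an infinite signal set, on which every truthful $(c,0)$-fair mechanism has $c\ge m/3$.
\end{proposition}

\begin{proof}
Let $V$ be the set of functions $f:2^M\to\R$ that have $f(\emptyset)=0$, have strictly positive and strictly decreasing marginal values, and satisfy $\bigl|f(T)-|T|\bigr|<1/2$ for all $T$. This set is open in $\R^{2^m-1}$, and it contains $T\mapsto|T|-\beta|T|^2$ for small $\beta>0$. Agent 1 holds a signal $(f,Z)\in V\times2^M$, and agent 2 has only one possible signal. Their valuations are $f$ and $T\mapsto|T\cap Z|$.

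Let $q(f,Z)\in\R^{2^m-1}$ list the probabilities with which agent 1 receives each nonempty bundle. The function $U(f)=\sup_{(f',Z')}f\cdot q(f',Z')$ is finite and convex, so it is differentiable at some $f\in V$. By truthfulness, every $q(f,Z)$ is a subgradient of $U$ at this $f$. Hence the lottery at $(f,Z)$ does not depend on $Z$.

Let $T$ be a bundle that agent 1 receives with positive probability in this lottery, and take $Z=T$. EF$c$ for agent 2 gives $|T|\le c$. EF$c$ for agent 1 gives $|T|+1/2>m-|T|-c-1/2$. By integrality, $m\le2|T|+c\le3c$.
\end{proof}

\section{Future Directions}

We determined the optimal envy, up to constant factors and for small $\eps+\delta$, for additive interdependent values when no agent guesses the signals of the others. For identifiable instances, we showed that the guarantee of the exactly truthful mechanism can be made to hold in every equilibrium.

Several questions remain. The first is whether the lottery of Theorem~\ref{thm:lottery} can be sampled in polynomial time. The second concerns our Bayesian lower bound, which requires fairness with probability one. We do not know whether a known prior, combined with a positive failure probability, allows less envy than Theorem~\ref{thm:main}. It would also be interesting to extend the trade-off to unequal entitlements, and to find natural restrictions on interdependence under which constant envy can be achieved truthfully.

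\begin{thebibliography}{99}
\small
\bibitem{AM} D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica}, 60(5), 1992.
\bibitem{ABCM} G. Amanatidis, G. Birmpas, G. Christodoulou, and E. Markakis. Truthful allocation mechanisms without payments: characterization and implications on fairness. In \emph{EC}, 2017.
\bibitem{ABFLLR} G. Amanatidis, G. Birmpas, F. Fusco, P. Lazos, S. Leonardi, and R. Reiffenh\"auser. Allocating indivisible goods to strategic agents: pure Nash equilibria and fairness. In \emph{WINE}, 2021.
\bibitem{BFM} M. Babaioff, U. Feige, and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.
\bibitem{BLV} N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.
\bibitem{Bilo} V. Bil\`o, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci, and W. S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131, 2022.
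\bibitem{BELR} G. Birmpas, T. Ezra, S. Leonardi, and M. Russo. Fair division with interdependent values. arXiv:2305.14096, 2023.
\bibitem{BT} X. Bu and B. Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: the power of randomness. arXiv:2407.13634, 2024.
\bibitem{Budish} E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.
\bibitem{CLS} I. Caragiannis, K. G. Larsen, and S. Shyam. A new lower bound for multicolor discrepancy with applications to fair division. In \emph{SAGT}, 2025.
\bibitem{CLPP} Y. Chen, J. K. Lai, D. C. Parkes, and A. D. Procaccia. Truth, justice, and cake cutting. \emph{Games and Economic Behavior}, 77(1), 2013.
\bibitem{CDNS} F. Connor, M. Dupr\'e la Tour, V. V. Narayan, and \v{S}. Schierreich. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287, 2026.
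\bibitem{DS} B. Doerr and A. Srivastav. Multicolour discrepancies. \emph{Combinatorics, Probability and Computing}, 12(4), 2003.
\bibitem{EFFGK} A. Eden, M. Feldman, A. Fiat, K. Goldner, and A. R. Karlin. Combinatorial auctions with interdependent valuations: SOS to the rescue. In \emph{EC}, 2019.
\bibitem{FWVP} R. Freeman, J. Witkowski, J. Wortman Vaughan, and D. M. Pennock. An equivalence between fair division and wagering mechanisms. \emph{Management Science}, 2024.
\bibitem{JMMZ} P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame. The limits of ex post implementation. \emph{Econometrica}, 74(3), 2006.
\bibitem{LMMS} R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2), 1986.
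\bibitem{MTW} M. Ma, B. Tao, and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
\bibitem{MM} P. Manurangsi and R. Meka. Tight lower bound for multicolor discrepancy. In \emph{SOSA}, 2026.
\bibitem{MS} P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.
\bibitem{MW} P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 50(5), 1982.
\bibitem{Mont} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the AMS}, 109(2), 1990.
\bibitem{MT} E. Mossel and O. Tamuz. Truthful fair division. In \emph{SAGT}, 2010.
\bibitem{Spencer} J. Spencer. Six standard deviations suffice. \emph{Transactions of the AMS}, 289(2), 1985.
\bibitem{Stromquist} W. Stromquist. How to cut a cake fairly. \emph{American Mathematical Monthly}, 87(8), 1980.
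\end{thebibliography}

\end{document}
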